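# SCR-AIGC: Self-Consistent Reward Design for Federated Learning with Artificial Intelligence Generated Content

Claude

*Autonomous unpublished manuscript*

**Abstract**—A federated learning (FL) server can pay each client according to how close its gradient is to the global gradient. When clients may buy artificial intelligence-generated content (AIGC) to improve their data, the global gradient depends on who buys. We ask whether the server can publish a reference gradient that equals the aggregate it then receives. For the distance-based reward of Huang, Wu, Li and Chen, it can if AIGC is absent or free, but not always once AIGC has a price. We then determine the rewards for which such a reference exists in every market. Among locally Lipschitz quality scores that respond to more than one direction, these are exactly the Bregman divergences, up to a term independent of the reference. Classical characterizations of Bregman divergences assume that the mean minimizes the total score, whereas ours assumes only that fixed points exist. For the distance-based reward, deciding existence is NP-complete, and finding an approximate reference with divisible clients is PPAD-hard. Squaring the distance removes both obstacles.

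## I. Introduction

Federated learning trains a shared model on data that remain on edge devices. Training consumes the resources of those devices, and their data differ in quality, so a server must decide what each contribution is worth. A common approach is to compare a client's gradient with a global gradient and to pay less when the two disagree [1]–[3].

Generative models turn data quality into a choice. In the IMFL-AIGC mechanism of Huang, Wu, Li and Chen [1], a client may abstain, train on its local dataset, or pay to replace its surplus samples with generated samples of the classes it lacks. Its reward falls linearly with the distance between its gradient and the global gradient. The analysis in [1] treats this distance as a fixed attribute. For deployment, it proposes measuring the distance at the initial model, either against a small public dataset or from the gradients uploaded in the first round.

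However, a server that relies on uploads knows the global gradient only as their average. The reference determines who joins and who buys generated data, and those decisions determine the reference. This raises a question that, to our knowledge, has not been asked: *for which quality scores can the server always publish a reference that the clients' responses reproduce?*

The question presents three difficulties. First, choices are discrete, so the usual fixed-point theorems do not apply. Second, existence is a weak hypothesis: showing that a natural potential function fails does not exclude a fixed point. Third, common scores such as norms are not smooth.

This paper makes the following contributions:

- *Characterization of self-consistent rewards.* Under a mild non-degeneracy condition, a score admits a self-consistent reference in every market if and only if it is a Bregman divergence plus a term independent of the reference (Theorem 1). No norm qualifies.
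- *The role of the AIGC fee.* The reward of [1] always admits a self-consistent reference when AIGC is absent or free (Proposition 1). With a fee, it can fail for three clients.
- *Complexity and repair.* At the price where clients in [1] switch to AIGC, deciding existence is NP-complete and the approximate fractional problem is PPAD-hard (Theorem 2). With a squared distance, repeatedly publishing the last aggregate converges at a dimension-free rate (Proposition 3).

## II. System Model

We first recall the datasets and utilities of [1], and then let the reference depend on the uploads. Table I lists the main symbols.

**TABLE I: Key notation**

| Symbol | Description |
|---|---|
| $d_k$, $d(\mathcal N)$ | Datasize of client $k$, and total datasize of a set $\mathcal N$ |
| $g_{k,L}$, $g_{k,A}$ | Gradients on the local and AIGC-enhanced datasets |
| $s_{k,L}$, $s_{k,A}$ | Costs per sample of using the two datasets |
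| $r$, $\lambda$ | Reward benchmark and quality tolerance |
| $x$, $\bar g$ | Published reference and realized aggregate |
| $D(g,x)$ | Quality score (lower is better) |

### A. AIGC-Empowered Federated Learning

There are clients $\mathcal K=\{1,\dots,K\}$ and $Y$ classes. All gradients are taken at the initial model. Real data of class $i$ have gradient $\gamma_i\in\mathbb R^m$, and generated data have gradient $\gamma_i+\varepsilon_i$. Client $k$ has class proportions $p_i^k$. To form its enhanced dataset, it drops and generates samples until every class has share $1/Y$. Hence

$$g_{k,L}=\sum_i p_i^k\gamma_i,\qquad g_{k,A}=\frac1Y\sum_i\gamma_i+\sum_i\Big(\frac1Y-p_i^k\Big)_+\varepsilon_i. \tag{1}$$

If a generated sample costs $s_{AI}$, the client's *fee* is $f_k=s_{k,A}-s_{k,L}=s_{AI}\sum_i(1/Y-p_i^k)_+$.

As in [1], let $g_{data}=\max_i\|\gamma_i\|$, $g_{diff}=\max_i\|\varepsilon_i\|$ and $\theta=g_{diff}/(2g_{data})$. Norms are Euclidean unless stated otherwise.

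**Remark 1:** Any gradients and positive fees arise from (1). Take $Y=2K$ classes named $k^+,k^-$, and set $s_{AI}=Y\max_k f_k$ and $\pi_k=f_k/s_{AI}$. Give client $k$ shares $1/Y\pm\pi_k$ of classes $k^\pm$ and share $1/Y$ of the others. Finally, put $\gamma_{k^\pm}=\pm g_{k,L}/(2\pi_k)$, $\varepsilon_{k^-}=g_{k,A}/\pi_k$ and $\varepsilon_{k^+}=0$. We therefore specify clients directly by their gradients and costs.

### B. Client's Utility Function

Fix an open convex set $\mathcal G\subseteq\mathbb R^m$ and a *score* $D:\mathcal G\times\mathcal G\to\mathbb R$. A *market* consists of $r,\lambda>0$ and finitely many clients, each with $d_k>0$, two gradients in $\mathcal G$, and costs $0\le s_{k,L}\le s_{k,A}$.

Given a reference $x$, a client that abstains (action $O$) receives $U_k(O,x)=0$. Otherwise it receives

$$U_k(a,x)=rd_k\Big(1-\frac{D(g_{k,a},x)}{\lambda}\Big)-d_ks_{k,a},\qquad a\in\{L,A\}. \tag{2}$$

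The reward of [1] corresponds to $D(g,x)=\|g-x\|$.

Let $\Phi(x)=\sum_k\max_aU_k(a,x)$. A market is *viable* if $\Phi(x)>0$ for some $x$, that is, if some reference attracts some client.

### C. Self-Consistent Reference

A *profile* $\boldsymbol a\in\{O,L,A\}^K$ with a nonempty participant set $\mathcal N$ has aggregate

$$\bar g(\boldsymbol a)=\sum_{k\in\mathcal N}\frac{d_k}{d(\mathcal N)}\,g_{k,a_k}.$$

The profile is *self-consistent* if every $a_k$ maximizes $U_k(\cdot,\bar g(\boldsymbol a))$. Its aggregate is then a self-consistent reference. We call a score *stable* if every viable market has a self-consistent profile.

Algorithm 1 is the natural way to seek one, and it requires no knowledge of clients' costs.

> **Algorithm 1: Republishing the aggregate**
>
> **Input:** a reference $x$ with $\Phi(x)>0$.
> 1. Publish $x$ and collect a profile $\boldsymbol a$ of best responses. A client keeps its previous action if that action remains optimal.
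> 2. If the profile equals the previous one, return $x$.
> 3. Set $x\leftarrow\bar g(\boldsymbol a)$ and go to step 1.

## III. Characterization of Stable Scores

In this section we state the characterization, prove sufficiency, and then prove necessity.

**Assumption 1:** *The score $D$ is locally Lipschitz. For almost every $x$, no line through the origin contains $\nabla_xD(g,x)$ for almost every $g$.*

The second condition excludes scores that sense the reference along only one direction. When $\mathcal G=\mathbb R^m$ and $m\ge2$, every norm of $g-x$ satisfies it.

For a differentiable convex $\phi$, the Bregman divergence is $B_\phi(g,x)=\phi(g)-\phi(x)-\langle\nabla\phi(x),g-x\rangle$.

**Theorem 1:** *Under Assumption 1, the following are equivalent.*

1. *$D$ is stable.*
2. *In every viable market and from every admissible input, Algorithm 1 returns a self-consistent reference.*
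3. *$D(g,x)=B_\phi(g,x)+\alpha(g)$ for some differentiable convex $\phi$ and some function $\alpha$.*

Clearly 2) implies 1). The substance of the theorem is that 1) implies 3).

### A. Sufficiency

That 3) implies 2) is the standard argument for Bregman clustering [4]. Let $\boldsymbol a$ be a best response to $x$. Since $\Phi(x)>0$, it has participants, and we put $x^+=\bar g(\boldsymbol a)$. Expanding the definition of $B_\phi$ gives

$$\sum_{k\in\mathcal N}d_kB_\phi(g_{k,a_k},x)=\sum_{k\in\mathcal N}d_kB_\phi(g_{k,a_k},x^+)+d(\mathcal N)B_\phi(x^+,x).$$

Consequently,

$$\Phi(x^+)\ge\Phi(x)+\frac r\lambda\,d(\mathcal N)\,B_\phi(x^+,x). \tag{3}$$

There are finitely many aggregates, so eventually $B_\phi(x^+,x)=0$. The tangent planes of $\phi$ at $x$ and $x^+$ then coincide. Hence $D(\cdot,x^+)=D(\cdot,x)$, the profile repeats, and it is self-consistent.

**Proposition 1:** *Let $D(g,x)=\|g-x\|$. If AIGC is unavailable or all fees are zero, every viable market has a self-consistent profile.*

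*Proof:* The first case reduces to the second by setting $g_{k,A}=g_{k,L}$. Let $\rho_k=\lambda(1-s_{k,L}/r)$, and delete the clients with $\rho_k<0$, who never join. Each remaining client ranks the two values $\rho_k-\|g_{k,a}-x\|$ against each other and against $0$. Replacing them by $\rho_k^2-\|g_{k,a}-x\|^2$ preserves this ranking. The result is a viable market for the Bregman score $\|g-x\|^2$. ∎

### B. From Markets to Threshold Networks

From now on, suppose that $D$ is stable. By the theorems of Rademacher and Fubini, almost every $x_0$ has the following two properties:

- $D(g,\cdot)$ is differentiable at $x_0$ for all $g$ in a set $E\subseteq\mathcal G\setminus\{x_0\}$ of full measure.
- The non-degeneracy condition of Assumption 1 holds at $x_0$.

Fix such a point. Define $\Gamma(g)=-\nabla_xD(g,x_0)$ on $E$. Also set $\Gamma(x_0)=0$; this point will represent abstention.

A client that switches from $g'$ to $g$ pushes the aggregate along $g-g'$. Its incentive to switch grows as the reference moves along $\Gamma(g)-\Gamma(g')$. We collect these pairs of directions in

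$$\mathcal P=\operatorname{closure}\big\{\big(t(g-g'),\ t'(\Gamma(g)-\Gamma(g'))\big):\ g\ne g'\in E\cup\{x_0\},\ t,t'>0\big\}.$$

Letting $t'\to0$ shows that $(v,0)\in\mathcal P$ for every $v$.

**Lemma 1:** *For any $(v_j,u_j)\in\mathcal P$ and $\beta_j\in\mathbb R$, $j=1,\dots,J$, there is $\sigma\in\{\pm1\}^J$ such that*

$$\sigma_j\Big(\Big\langle u_j,\sum_i\sigma_iv_i\Big\rangle-\beta_j\Big)\ge0\quad\text{for all }j. \tag{4}$$

*Proof:* Suppose not. Each of the finitely many $\sigma$ violates some inequality strictly, so failure persists under small changes of the data. After rescaling $u_j$ and $\beta_j$, we may thus assume

$$v_j=t_j(g_j^+-g_j^-),\qquad u_j=\Gamma(g_j^+)-\Gamma(g_j^-),$$

with distinct $g_j^\pm\in E\cup\{x_0\}$. Let $C$ be the convex hull of these points and $x_0$. Put $X_0=\sum_jt_j(g_j^++g_j^--2x_0)$.

Take $r=\lambda$, so that utility per sample is $c_{k,a}-D(g_{k,a},x)$ with $c_{k,a}=\lambda-s_{k,a}$. Any real constants $c_{k,a}$ can be obtained by taking $\lambda$ large and naming the costlier dataset $A$. For small $\epsilon>0$, form the following market.

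- One client has datasize $1$ and both gradients equal to $x_0$. It strictly prefers joining throughout $C$, so the market is viable.
- Client $j$ has datasize $2\epsilon t_j$ and two relevant actions, $+$ and $-$. If neither $g_j^\pm$ equals $x_0$, these are datasets with gradients $g_j^\pm$, both strictly preferred to abstention throughout $C$.
- If one of $g_j^\pm$ equals $x_0$, that action is abstention. Both datasets then have the other gradient, and only the cheaper one matters.

Choose the constants so that, at the reference $x_0$, client $j$'s advantage per sample of $+$ over $-$ is $-\epsilon(\beta_j+\langle u_j,X_0\rangle)$.

A self-consistent profile must correspond to some $\sigma$, and its aggregate is

$$\bar g=x_0+\epsilon\Big(X_0+\sum_i\sigma_iv_i\Big)+O(\epsilon^2).$$

At this reference, the advantage of $+$ is $\epsilon(\langle u_j,\sum_i\sigma_iv_i\rangle-\beta_j)+o(\epsilon)$. For small $\epsilon$, every profile therefore has a client that strictly prefers another action. This contradicts stability. ∎

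Because the preferences above are strict, all fees can be made positive. These markets then have the form (1), by Remark 1.

Taking $J=1$ and $\beta_1=0$ in Lemma 1 gives

$$\langle u,v\rangle\ge0\quad\text{for all }(v,u)\in\mathcal P. \tag{5}$$

Thus $\Gamma$ is monotone, which supplies regularity that we did not assume. A monotone map defined almost everywhere on an open convex set is locally bounded and locally of bounded variation [5]. Its distributional Jacobian is therefore $M(g)\,\nu(dg)$, where $\nu$ is a nonnegative Radon measure and $M(g)$ is a matrix of Frobenius norm one.

Call a matrix $M\ne0$ *tangent* if $(v,Mv)\in\mathcal P$ for all $v$.

**Lemma 2:** *$M(g)$ is tangent for $\nu$-almost every $g$.*

*Proof:* By the Lebesgue–Besicovitch theorem [6], $\nu$-almost every point is a Lebesgue point of $M$ with respect to $\nu$. Let $g_0$ be one. Suppose that $w=M(g_0)v$ and $(v,w)\notin\mathcal P$. Then $w\ne0$.

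Consider a difference quotient $u=\Delta_t(g)=(\Gamma(g+tv)-\Gamma(g))/t$, with $t>0$ and both points in $E$. We have $(v,u/q)\in\mathcal P$ for all $q>0$. Since $\mathcal P$ is closed, there is $c>0$, independent of $g$ and $t$, such that $\|u-qw\|\ge cq$ for all $q\ge0$. The triangle inequality gives

$$\|u\|\le C_0\,\ell(u),\qquad \ell(u)=\operatorname{dist}(u,\mathbb R_{\ge0}w),\quad C_0=1+\|w\|/c.$$

The function $\ell$ is nonnegative, convex and positively homogeneous.

As a measure, $\Delta_t\,dg$ is the average of the translates of $Mv\,\nu$ by $-stv$, for $0\le s\le1$. Let $B'\Subset B\Subset\mathcal G$ be open balls. Lower semicontinuity of total variation, the bound above, and Jensen's inequality yield

$$\int_{B'}\|Mv\|\,d\nu\le\liminf_{t\to0}\int_{B'}\|\Delta_t\|\,dg\le C_0\liminf_{t\to0}\int_{B'}\ell(\Delta_t)\,dg\le C_0\int_B\ell(Mv)\,d\nu.$$

Let $B'$ increase to $B$, divide by $\nu(B)$, and shrink $B$ around $g_0$. We obtain $\|w\|\le C_0\ell(w)=0$, a contradiction. ∎

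### C. Excluding Rotation

A stable score cannot allow clients' responses to turn every reference in the same rotational direction. To state this, write $X\wedge z=X_1z_2-X_2z_1$ in any chosen coordinates on a plane.

**Lemma 3:** *Let $M$ be tangent, and let $\Pi$ be a two-dimensional subspace on which the form $\langle Mz,X\rangle$ is non-degenerate. Let $Z\subset\Pi$ be a strictly convex body with $Z=-Z$, and put $z(X)=\arg\max_{z\in Z}\langle Mz,X\rangle$. Let $(v,u)\in\mathcal P$ with $v\in\Pi$. Then it is impossible that*

$$X\wedge(z(X)+\sigma v)>0 \tag{6}$$

*for all $X\in\Pi\setminus\{0\}$ and all $\sigma\in\{\pm1\}$ with $\sigma\langle u,X\rangle\ge0$.*

*Proof:* Suppose (6) holds. By compactness, its left side is at least $2c\|X\|$ for some $c>0$.

Approximate $Z$ by a centrally symmetric polygon. Such a polygon is a sum of segments $\sum_{j\ge1}[-v_j,v_j]$. Put $u_j=Mv_j$. If $\sigma_j\langle u_j,X\rangle\ge0$ for all $j\ge1$, then $\sum_{j\ge1}\sigma_jv_j$ maximizes $\langle Mz,X\rangle$ over the polygon. Since the maximizer over $Z$ is unique, these points converge to $z(X)$ as the polygon converges to $Z$, uniformly over unit vectors $X$.

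Fix a fine enough polygon and add the pair $(v_0,u_0)=(v,u)$. Then

$$X\wedge\sum_{j\ge0}\sigma_jv_j\ge c\|X\|\quad\text{whenever }\sigma_j\langle u_j,X\rangle\ge0\text{ for all }j\ge0.$$

Choose $W\in\Pi$ different from every signed sum of the $v_j$, and so small that $|X\wedge W|<c\|X\|$ for $X\neq0$. Apply Lemma 1 with $\beta_j=\langle u_j,W\rangle$. It gives signs for which $X=\sum_j\sigma_jv_j-W$ is nonzero and satisfies $\sigma_j\langle u_j,X\rangle\ge0$ for all $j$. Hence

$$0=X\wedge X\ge c\|X\|-X\wedge W>0,$$

a contradiction. ∎

**Proposition 2:** *There is a symmetric positive semidefinite matrix $H$ such that $\Gamma(g)=H(g-x_0)$ for almost every $g$.*

*Proof:* We proceed in four steps.

*Step 1: Every tangent matrix is symmetric and positive semidefinite.* By (5), only symmetry needs proof. If it fails, there are a plane and coordinates on it in which

$$\langle Mz,X\rangle=\mu_1z_1X_1+\mu_2z_2X_2+\omega\,X\wedge z,\qquad\mu_1,\mu_2\ge0,\quad\omega>0.$$

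This form is non-degenerate. An area-preserving rescaling of the axes keeps $\omega$ and replaces $(\mu_1,\mu_2)$ by $(t\mu_1,\mu_2/t)$. We may therefore assume $|\mu_1-\mu_2|<2\omega$.

Let $Z$ be the unit disc in these coordinates. Then $z(X)$ is a positive multiple of $(\mu_1X_1-\omega X_2,\ \mu_2X_2+\omega X_1)$. Hence $X\wedge z(X)$ is a positive multiple of

$$(\mu_2-\mu_1)X_1X_2+\omega(X_1^2+X_2^2)>0.$$

This contradicts Lemma 3 with $(v,u)=(0,0)$.

*Step 2: Some tangent matrix has rank at least two.* Suppose not. Then every tangent matrix has the form $ee^\top$.

Assume first that $ee^\top$ and $e'e'^\top$ are tangent, with $e,e'$ linearly independent. Choose $v_1,v_2$ with

$$\langle e,v_1\rangle=\langle e',v_2\rangle=1,\qquad\langle e,v_2\rangle=2,\qquad\langle e',v_1\rangle=-2.$$

Then $(v_1,e)$ and $(v_2,e')$ lie in $\mathcal P$. With zero thresholds, (4) requires both $1+2\sigma_1\sigma_2\ge0$ and $1-2\sigma_1\sigma_2\ge0$, which is impossible.

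By Lemma 2, the Jacobian of $\Gamma$ is therefore $ee^\top\nu$ for a single unit vector $e$, chosen arbitrarily if $\nu=0$. So the component of $\Gamma$ orthogonal to $e$ equals a constant $b$ almost everywhere.

By (5), $\langle\Gamma(g),g-x_0\rangle\ge0$. Fix a small $t>0$, and let $g\to x_0-tb$ through points where that component equals $b$. Since $\Gamma$ is locally bounded and $\langle e,g-x_0\rangle\to0$, we get $-t\|b\|^2\ge0$. Thus $b=0$, and $\Gamma$ lies almost everywhere on the line $\mathbb Re$. This contradicts Assumption 1.

*Step 3: If $M$ is tangent of rank at least two, $(v,u)\in\mathcal P$ and $Mv\ne0$, then $u\in\mathbb RMv$.* Suppose not. Within the hyperplane $(Mv)^\perp$, the conditions $\langle u,w\rangle=0$ and $Mw=0$ each define a proper subspace. Choose $w$ in the hyperplane and outside both.

Rescale $v$ positively, and rescale $w$, so that they are orthonormal for the form $\langle M\cdot,\cdot\rangle$ and $\langle u,w\rangle<0$. Use them as the basis of $\Pi$. For $X=v\cos\xi+w\sin\xi$, we have $\langle u,X\rangle=R\cos(\xi-\xi_0)$ with $R>0$ and $\sin\xi_0<0$.

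The contribution of $(v,u)$ to (6) is

$$\tau(\xi)=-\sin\xi\cdot\operatorname{sign}\cos(\xi-\xi_0).$$

This function is $\pi$-periodic and piecewise continuous, with mean $-(2/\pi)\sin\xi_0>0$. We choose $Z$ to spread that positive mean over all directions.

Take a smooth $\pi$-periodic $\tau_0$ that lies below $\tau$ away from its jumps and has mean $\bar\tau>0$. By continuity, it also lies below both admissible values at each jump. Let $h$ be a $\pi$-periodic solution of $h'=\bar\tau-\tau_0$. Add a constant so large that $h>0$ and $h+h''>0$.

Then $h$ is the support function of a centrally symmetric, strictly convex body $Z$. Its boundary point with outer normal $X$ is $z(X)=hX+h'\,dX/d\xi$. Therefore

$$X\wedge(z(X)+\sigma v)\ge h'+\tau_0=\bar\tau>0,$$

which contradicts Lemma 3.

*Step 4: $\Gamma$ is affine.* Fix $M$ from Step 2. Step 3 and (5) give $\Gamma(g)=c(g)M(g-x_0)$ with $c(g)\ge0$, whenever $g\in E$ and $M(g-x_0)\ne0$.

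Fix one such point $g'$, and write $y=M(g-x_0)$ and $y'=M(g'-x_0)$. Since $M$ has rank at least two, $y$ and $y'$ are independent for almost every $g$. Step 3, applied to $g-g'$, shows that $c(g)y-c(g')y'$ is a multiple of $y-y'$. This forces $c(g)=c(g')$. Take $H=c(g')M$. ∎

### D. Necessity

*Proof of Theorem 1, 1) ⇒ 3):* By Proposition 2, for almost every $x$ there is a symmetric positive semidefinite $H(x)$ with

$$\nabla_xD(g,x)=H(x)(x-g)\quad\text{for almost every }g. \tag{7}$$

Take $\chi\in C_c^\infty(\mathcal G)$ with $\int\chi=1$, and put $V(x)=\int D(g,x)\nabla\chi(g)\,dg$. This vector field is locally Lipschitz. By (7) and integration by parts in $g$, its Jacobian is $H(x)$ almost everywhere.

Since $H$ is symmetric and $\mathcal G$ is convex, $V=\nabla\phi$ for some $\phi$. Since $H\succeq0$, the function $\phi$ is convex. Moreover, $\nabla_xB_\phi(g,x)=H(x)(x-g)$ almost everywhere. The locally Lipschitz function $D-B_\phi$ thus has zero $x$-gradient almost everywhere, so it depends only on $g$. ∎

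**Corollary 1:** *A score $\psi(g-x)$ on $\mathbb R^m$ that satisfies Assumption 1 is stable if and only if $\psi$ is a positive semidefinite quadratic form plus a constant. In particular, no norm is stable when $m\ge2$.*

*Proof:* Equation (7) at a single $x$ gives $\nabla\psi(y)=Hy$ almost everywhere. Conversely, such quadratic forms are Bregman divergences. ∎

**Remark 2:** Cosine similarity is also excluded. For $m\ge3$, its negative satisfies Assumption 1 on an open half-space that avoids the origin. Its $x$-gradient is bounded and nonconstant in $g$, which is incompatible with (7).

**Remark 3:** A server might instead score clients against the realized aggregate, so that each anticipates its own influence. In Lemma 1, this shifts $\beta_j$ by a constant and deletes the term $\langle u_j,v_j\rangle$ from (4). If $\psi$ is convex and minimized at zero, that term is nonnegative. Existence of pure Nash equilibria then still implies (4), and hence (7). So a norm cannot guarantee pure Nash equilibria either.

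## IV. Computing a Self-Consistent Reference

The server might hope to detect the bad markets, or to avoid the problem by allowing divisible clients. We show that both approaches are intractable for the reward of [1], and then analyze the quadratic reward.

### A. Distance-Based Reward

In [1], clients prefer their enhanced datasets to their local ones once $r$ reaches

$$\zeta_3=\frac{\lambda s_{AI}}{2g_{data}(1-\theta)}.$$

The server selects exactly this price in one of the experiments there.

A *fractional best response* to $x$ divides each client's datasize among its optimal actions. Its aggregate is the corresponding weighted mean.

**Theorem 2:** *Fix a rational $\theta\in(0,1)$, and let $D(g,x)=\|g-x\|$. Consider rational markets of the form (1) with this $\theta$, equal datasizes, $r=\zeta_3$, $\lambda=4$, $\sum_i\gamma_i=0$, and $\|g_{k,A}\|=\theta\|g_{k,L}\|\le\theta$ for every client.*

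1. *Deciding whether a self-consistent profile exists is NP-complete.*
2. *It is PPAD-hard to find a reference $x$ and a fractional best response with $\|x-\bar g\|\le K^{-2}$, even when an exact fractional solution is guaranteed to exist.*

We use two known results about a loopless digraph with out-neighborhoods $N(k)$.

- It is NP-complete to decide whether there is a *kernel*: a vector $z\in\{0,1\}^n$ with $z_k=1$ exactly when $\sum_{j\in N(k)}z_j=0$ [7].
- For every fixed $\eta<1/6$, it is PPAD-hard to find $z\in[0,1]^n$ such that $z_k\ge1-\eta$ when $\sum_{j\in N(k)}z_j<\frac12-\eta$, and $z_k\le\eta$ when this sum exceeds $\frac12+\eta$. These threshold games are due to [8], and the constant to [9].

*Proof:* Membership in NP holds because each comparison involves at most two square roots of rationals and can be decided by squaring.

*Construction.* Given a digraph on $\{1,\dots,n\}$, put

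$$\kappa=\theta(1-\theta),\qquad\epsilon=\frac{\kappa^2}{448n^2},\qquad K=\Big\lceil\frac{324n^4}{\kappa^2\epsilon}\Big\rceil.$$

Let $e_0,\dots,e_n$ be the standard basis of $\mathbb R^{n+1}$. Define $w_0=e_1+\epsilon e_0$ and, for $k\ge1$,

$$w_k=\Big(\theta|N(k)|+\frac{1-\theta}2\Big)e_0-\sum_{j\in N(k)}e_j+\epsilon e_k.$$

Let $b_k=e_k-t_kw_k$, where $t_k=2\epsilon/\|w_k\|^2$. This is the reflection of $e_k$ in $w_k^\perp$, so it is a rational unit vector. Since $\kappa/2\le\|w_k\|\le3n$,

$$\|b_k-e_k\|\le4\epsilon/\kappa,\qquad t_k\ge2\epsilon/(9n^2). \tag{8}$$

For $k=0,\dots,n$, client $k$ has $g_{k,L}=e_k$, $g_{k,A}=\theta b_k$ and fee $1-\theta$. Realize these clients by Remark 1. Add $K-n-1$ clients with uniform class proportions, whose gradients and fees are zero. All clients have the same datasize and $s_{k,L}=1$, and we set $r=\lambda=4$.

Then $g_{data}=Y/2$, $g_{diff}=Y\theta$ and $s_{AI}=Y(1-\theta)$. So the market has the prescribed $\theta$, and $r=\zeta_3$.

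*Clients' behavior.* Suppose a fractional best response to $x$ has $\|x-\bar g\|\le K^{-2}$. Action $L$ yields $3-\|x-g_{k,L}\|>0$ per sample, so everyone joins. The same holds at every $x$ in the unit ball, so Kakutani's theorem guarantees an exact fractional solution.

Now consider any fractional profile in which everyone joins, and any $x$ within $K^{-2}$ of its aggregate. Let $z_k$ be the share of client $k$ that uses $L$, and put

$$y=\sum_{j=0}^n\big(\theta+(1-\theta)z_j\big)e_j.$$

From (8) and $K^{-1}\le\epsilon$, we have $\|Kx-y\|\le9n\epsilon/\kappa$. Also $\|Kx\|\le3n$.

For a unit vector $b$ and $t>0$,

$$0\le\|x-tb\|-t+\langle b,x\rangle\le\frac{\|x\|^2}{2t}.$$

The advantage per sample of $L$ over $A$ is $\Delta_k=\|x-\theta b_k\|+(1-\theta)-\|x-e_k\|$. It therefore differs from $t_k\langle w_k,x\rangle$ by at most $\|x\|^2/(2\theta)$. Combining these estimates gives

$$\Big|\frac{K\Delta_k}{t_k}-\langle w_k-\epsilon e_k,y\rangle\Big|\le\frac{81n^4}{4\theta\epsilon K}+\frac{28n^2\epsilon}{\kappa}\le\frac\kappa8. \tag{9}$$

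For $k=0$, the inner product is at least $\theta$, so $\Delta_0>0$ and a best response has $z_0=1$. For $k\ge1$, the inner product then equals $(1-\theta)\big(\frac12-\sum_{j\in N(k)}z_j\big)$. Best responses therefore satisfy

$$\sum_{j\in N(k)}z_j<\tfrac38\ \Rightarrow\ z_k=1,\qquad\sum_{j\in N(k)}z_j>\tfrac58\ \Rightarrow\ z_k=0.$$

This solves the threshold game with $\eta=1/8$ and proves 2).

A self-consistent profile has binary $z$, so it yields a kernel. Conversely, given a kernel, set $z_0=1$ and $x=\bar g$. By (9), every action is a best response. This proves 1). ∎

**Remark 4:** Hardness holds for arbitrarily small fixed $\theta$. In these markets, AIGC shrinks every client's distance from the true global gradient by exactly the factor $\theta$, as in [1].

### B. Quadratic Reward

Corollary 1 suggests the score $D(g,x)=\|g-x\|^2/\lambda$, which pays $rd_k(1-\|g-x\|^2/\lambda^2)$.

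**Proposition 3:** *With this score and $0<\eta\le1$, the number of rounds of Algorithm 1 in which $\|x-\bar g\|>\eta\lambda$ is at most*

$$1+\frac2{\eta^2}\ln\frac{d(\mathcal K)}{\eta^2\min_kd_k}.$$

*Proof:* Costs are nonnegative, so $\Phi(x)\le r\,d(\mathcal N)\le r\,d(\mathcal K)$. By (3), $\Phi$ never decreases, and each counted round raises it by at least $\eta^2r\,d(\mathcal N)$. The first such round thus leaves $\Phi\ge\eta^2r\min_kd_k$, and each later one multiplies $\Phi$ by at least $1+\eta^2$. The bound follows from $\ln(1+\eta^2)\ge\eta^2/2$. ∎

**Remark 5:** The tolerance of Theorem 2 is thus reached in polynomially many rounds, without dividing any client.

## V. Numerical Illustration

Our results are theoretical, and we report no training experiments. The following market can be checked by hand.

Three clients have equal datasizes, with $r=\lambda=30$, $s_{k,L}=1$ and fee $6$. Their gradients are

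$$g_{1,L}=(16,-1),\quad g_{1,A}=(10,2),\quad g_{2,L}=(3,16),\quad g_{2,A}=(0,10),\quad g_{3,L}=g_{3,A}=(-10,-12).$$

Client 3 never buys AIGC. A client that joins buys it when doing so lowers its distance to the reference by more than $6$. Table II lists the four profiles in which everyone joins.

**TABLE II: Responses under the distance-based reward**

| Actions of 1, 2 | Aggregate | Distance saved by 1 | Distance saved by 2 | Responses |
|---|---|---|---|---|
| $L,L$ | $(3,1)$ | 6.08 | 5.51 | $A,L$ |
| $A,L$ | $(1,2)$ | 6.30 | 6.08 | $A,A$ |
| $A,A$ | $(0,0)$ | 5.83 | 6.28 | $L,A$ |
| $L,A$ | $(2,-1)$ | 5.46 | 5.85 | $L,L$ |

Algorithm 1 cycles through these rows forever. Raising $r=\lambda$ to $40$ leaves the table unchanged and makes abstention strictly suboptimal at every possible aggregate. No self-consistent profile then exists.

Under the quadratic reward, the savings at $(3,1)$ are $123/\lambda$ and $135/\lambda$. Both are below the fee for either value of $\lambda$, so the first profile is self-consistent.

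## VI. Related Work

Several FL mechanisms score clients against an aggregate. Xu et al. [2] use cosine similarity, and Dorner et al. [3] use squared deviations to encourage honest reports. Equilibrium existence has been studied for data contributions [10], [11], for expectations about the number of participants [12], and for amounts of generated data [13]. Each of these works analyzes a particular game or mechanism class. We instead characterize the gradient scores that guarantee existence.

The closest mathematical results are those of Savage [14], Banerjee, Guo and Wang [15], and Abernethy and Frongillo [16]. Under regularity conditions, they show that a score whose expectation is always minimized by the mean has Bregman form. That hypothesis implies stability, because a profile maximizing total utility at its own aggregate is then self-consistent. Under Assumption 1, Theorem 1 reaches their conclusion from stability alone. The sufficiency direction is not new: it and Propositions 1 and 3 adapt the potential arguments for Bregman clustering [4] and mean shift [17].

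The idea that guaranteed existence of pure equilibria can force a potential comes from work on cost sharing [18], [19] and weighted congestion games [20]. Those results concern players sharing resources and do not cover vector averages. Likewise, symmetric weights are the classical sufficient condition for convergence of threshold networks [21]. Proposition 2 gives a converse for the networks generated by a score. Finally, the hard graph problems in Theorem 2 are known [7]–[9]; our contribution is their realization within the mechanism of [1].

## VII. Conclusion

We asked when a quality reward can be measured against the aggregate that it induces. Once clients can buy generated data, the non-degenerate scores that always allow this are exactly the Bregman divergences, up to a term independent of the reference. The distance-based reward can have no self-consistent reference and leads to intractable problems, while its square always has one. The characterization leaves out scores that sense only one direction, and the hardness results require a growing number of classes.

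## References

[1] G. Huang, Q. Wu, J. Li, and X. Chen, "IMFL-AIGC: Incentive mechanism design for federated learning empowered by artificial intelligence generated content," arXiv:2406.08526, 2024.

[2] X. Xu, L. Lyu, X. Ma, C. Miao, C. S. Foo, and B. K. H. Low, "Gradient driven rewards to guarantee fairness in collaborative machine learning," *NeurIPS*, 2021.

[3] F. E. Dorner, N. Konstantinov, G. Pashaliev, and M. Vechev, "Incentivizing honesty among competitors in collaborative learning and optimization," *NeurIPS*, 2023.

[4] A. Banerjee, S. Merugu, I. S. Dhillon, and J. Ghosh, "Clustering with Bregman divergences," *J. Mach. Learn. Res.*, vol. 6, 2005.

[5] G. Alberti and L. Ambrosio, "A geometrical approach to monotone functions in $\mathbb R^n$," *Math. Z.*, vol. 230, 1999.

[6] L. Ambrosio, N. Fusco, and D. Pallara, *Functions of Bounded Variation and Free Discontinuity Problems*. Oxford University Press, 2000.

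[7] V. Chvátal, "On the computational complexity of finding a kernel," Report CRM-300, Université de Montréal, 1973.

[8] C. Papadimitriou and B. Peng, "Public goods games in directed networks," *ACM EC*, 2021.

[9] A. Deligkas, J. Fearnley, A. Hollender, and T. Melissourgos, "Pure-Circuit: Strong inapproximability for PPAD," *FOCS*, 2022.

[10] S. P. Karimireddy, W. Guo, and M. I. Jordan, "Mechanisms that incentivize data sharing in federated learning," arXiv:2207.04557, 2022.

[11] A. D. Procaccia, H. Shao, and I. Shapira, "Incentives in federated learning with heterogeneous agents," arXiv:2509.21612, 2025.

[12] S. Hu, D. D. Ngo, S. Zheng, V. Smith, and Z. S. Wu, "Federated learning as a network effects game," arXiv:2302.08533, 2023.

[13] T. L. Nguyen, N. Van Huynh, and Q.-V. Pham, "Cooperate to compete: Strategic data generation and incentivization framework for coopetitive cross-silo federated learning," arXiv:2604.14886, 2026.

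[14] L. J. Savage, "Elicitation of personal probabilities and expectations," *J. Amer. Statist. Assoc.*, vol. 66, 1971.

[15] A. Banerjee, X. Guo, and H. Wang, "On the optimality of conditional expectation as a Bregman predictor," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[16] J. Abernethy and R. Frongillo, "A characterization of scoring rules for linear properties," *COLT*, 2012.

[17] K. Huang, X. Fu, and N. D. Sidiropoulos, "On convergence of Epanechnikov mean shift," *AAAI*, 2018.

[18] H.-L. Chen, T. Roughgarden, and G. Valiant, "Designing network protocols for good equilibria," *SIAM J. Comput.*, vol. 39, 2010.

[19] R. Gopalakrishnan, J. R. Marden, and A. Wierman, "Potential games are necessary to ensure pure Nash equilibria in cost sharing games," *Math. Oper. Res.*, vol. 39, 2014.

[20] T. Harks and M. Klimm, "On the existence of pure Nash equilibria in weighted congestion games," *Math. Oper. Res.*, vol. 37, 2012.

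[21] J. J. Hopfield, "Neural networks and physical systems with emergent collective computational abilities," *Proc. Natl. Acad. Sci. USA*, vol. 79, 1982.
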